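# Additive Hammerstein system identification under an arbitrary input distribution

Claude

*Autonomous unpublished manuscript*

The non-linear characteristic of a stable discrete-time Hammerstein system with $d\ge2$ inputs is recovered at a given point, up to an additive constant. The characteristic is a sum of Lipschitz functions of the separate inputs, and the error at each point is measured in the worst case over this class. The input vectors are independent, identically distributed and bounded; their distribution is unknown and otherwise arbitrary. One linear algorithm is shown to converge, at almost every input value, at the rate $O(n^{-1/3})$ for every input density and at the rate $O(n^{-1/3+\varepsilon})$, $\varepsilon>0$, for every input distribution. For Gaussian output noise, the least attainable pointwise error, averaged over the input and maximized over its distribution, is of exact order $(\log n/n)^{1/3}$ if $d=2$. If $d\ge3$, it lies between $n^{-1/3}\exp(c\sqrt{\log n})$ and $n^{-1/3}\exp(C(\log n)^{1-1/d^2})$. The last bound rests on a new property of matrices with a bounded number of non-zero entries in each row.

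## 1. Introduction

A Hammerstein system is a memoryless non-linearity $m$ followed by a linear dynamical subsystem. Greblicki and Pawlak (1987) recovered $m$ from $d$-dimensional inputs with a kernel regression estimate. For Lipschitz characteristics they obtained the pointwise rate $n^{-1/(2+d)}$, with no regularity imposed on the input density. They conjectured that the rate becomes $n^{-1/3}$ when $m$ is additive. We read this as a question about the best estimate, and we retain the generality of their input: how accurately can an additive characteristic be recovered *at a point* when nothing is assumed about the dependence between the inputs?

For regular inputs the answer is known. Stone (1985) obtained the one-dimensional rate in $L_2$ for densities bounded away from zero and infinity on a cube. Pointwise results were given by Linton and Nielsen (1995), Mammen *et al.* (1999) and Horowitz and Mammen (2004) and, for block-oriented systems, by Greblicki and Pawlak (2008). These results require positivity and smoothness of the density or of its marginals.

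Least squares has distribution-free bounds on the global error (Györfi *et al.* 2002, Chapter 22), and the recent study of dependent designs by Ferrere *et al.* (2026) is also global. A global bound says that, for each $m$, the error is small outside an exceptional set which depends on $m$. It does not exhibit a single point at which the accuracy is guaranteed for all $m$, as an error bar at an operating point would require.

The difficulty is that additivity helps only through distant observations. The value $m(u)$ must be written as a signed combination of values at other points, and the bias is multiplied by the sum of the absolute weights. With $K$ cells on each axis, general linear algebra bounds this sum by about $\sqrt K$, which leads to the rate $n^{-1/4}$.

We show that sparsity reduces $\sqrt K$ to $K^{o(1)}$, so that the exponent $1/3$ is attainable for every input distribution. The conjectured rate holds exactly for each fixed density. It does not hold uniformly over densities, and it fails for some singular distributions. The loss is logarithmic for two inputs and exceeds every power of the logarithm for three.

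## 2. Problem statement and preliminaries

The system is

$$Y_n=\sum_{l=0}^\infty g_l\big(m(U_{n-l})+\xi_{n-l}\big)+\eta_n ,\qquad g_0=1,\quad \sum_{l}l^2|g_l|<\infty. \tag{1}$$

The summability condition holds for every asymptotically stable state equation. The sequences $\{U_n\}$, $\{\xi_n\}$, $\{\eta_n\}$ are mutually independent, and each is independent and identically distributed. The noises have zero means and finite variances $\sigma_\xi^2,\sigma_\eta^2$. The input has an arbitrary distribution $\mu$ on $[0,1]^d$, where $d\ge2$ is fixed. The characteristic belongs to the class $\mathcal A$ of functions

$$m(u)=\sum_{j=1}^d m_j(u^{(j)}),\qquad |m_j(s)|\le1,\quad |m_j(s)-m_j(t)|\le|s-t|. \tag{2}$$

These assumptions are in force throughout.

From $(U_i,Y_i)$, $0\le i<n$, we estimate the regression function

$$\psi(u)=m(u)+\gamma,\qquad \gamma=Em(U_0)\sum_{l\ge1}g_l ,$$

which determines all differences $m(u)-m(u')$. The error of an estimate $\hat\psi_n$ at $u$ is

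$$\sup_{m\in\mathcal A}\big(E(\hat\psi_n(u)-\psi(u))^2\big)^{1/2}. \tag{3}$$

We write $r_n(u)$ for the error of the algorithm of Section 3. The infimum of (3) over all estimates, including those which know $\mu$, $\{g_l\}$ and the noise distributions, is denoted by $r_n^*(u)$.

Positive constants $c,C$ may change from line to line. They depend only on $d,\{g_l\},\sigma_\xi,\sigma_\eta$, and never on $\mu$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\|w\|_1=\sum|w_i|$.

## 3. Non-linear subsystem identification

For points $u,x_1,\dots,x_N$ and $w\in\mathbb R^N$, let

$$b(w)=\max_{m\in\mathcal A}\Big|m(u)-\sum_iw_im(x_i)\Big|,\qquad \Gamma_J(u;x_1,\dots,x_N)=\min_w\big\{b(w)+J^{-1/2}\|w\|\big\}. \tag{4}$$

Choosing weights by balancing the worst bias against the variance is a known device; see Donoho (1994) and Roll *et al.* (2005). The class $\mathcal A$ is convex, compact and symmetric, so the minimax theorem gives

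$$\Gamma_J(u;x_1,\dots,x_N)=\max\Big\{m(u):m\in\mathcal A,\ \sum_i m^2(x_i)\le1/J\Big\}. \tag{5}$$

In particular $\Gamma_J\le d$, and $\Gamma_J$ does not increase when $J$ grows or points are added.

Let $n\ge2$, $J=\lfloor(n/2)^{1/4}\rfloor$ and $N=J^3$. We form the groups of time instants

$$G_q=\{q+2Ji:0\le i<N\},\qquad q=J,\dots,2J-1.$$

For each group separately, let $(w_i)_{i\in G_q}$ be the minimizer of least norm in (4) for the points $U_i$, $i\in G_q$. The algorithm is

$$\hat\psi_n(u)=\frac1J\sum_{q=J}^{2J-1}\sum_{i\in G_q}w_iY_i. \tag{6}$$

It has no bandwidth and uses no knowledge of $\mu$ or of the dynamics.

**Lemma 1**

We have $r_n^2(u)\le Cv_J(u)$, where $v_J(u)=E\,\Gamma_J^2(u;U_1,\dots,U_N)$.

*Proof.* Put $v=v_J(u)$. In each group, $Eb^2(w)\le v$ and $E\|w\|^2\le Jv$. Write

$$Y_i=\psi(U_i)+\zeta_i+\sum_{l\ge1}g_l\theta_{i-l},$$

where $\zeta_i=\eta_i+\sum_{l\ge0} g_l\xi_{i-l}$ and $\theta_i=m(U_i)-Em(U_0)$.

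Since $1\in\mathcal A$, we have $|\sum_{i\in G_q}w_i\psi(U_i)-\psi(u)|\le(1+|\gamma|)b(w)$. The process $\{\zeta_i\}$ is independent of the weights and has absolutely summable covariances. The first two terms therefore contribute at most $Cv$ to the mean square error.

Let $T_{q,l}=\sum_{i\in G_q}w_i\theta_{i-l}$. For $1\le l\le J$, condition on the inputs whose time index has a residue modulo $2J$ greater than $q-l$. Then $T_{q,l}$ has zero conditional mean, whereas $T_{q',l}$ is fixed for $q'>q$. Hence these variables are orthogonal, and $E(J^{-1}\sum_qT_{q,l})^2\le d^2v$.

For $l>J$, the inequality $|T_{q,l}|\le2d\sqrt N\|w\|$ bounds the same expectation by $4d^2J^4v\le4d^2l^4v$. Minkowski's inequality and (1) complete the proof. □

## 4. The rate of convergence

The first result gives the conjectured rate for every density.

**Theorem 1**

If $\mu$ has a density $f$, then $r_n(u)=O(n^{-1/3})$ for almost all $u$ at which $f(u)>0$.

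The constant here depends on $f$ and $u$. The next bound is uniform in $\mu$ and needs no density.

**Theorem 2**

For every distribution $\mu$ on $[0,1]^d$ and every $n\ge2$,

$$\Big(\int r_n^2\,d\mu\Big)^{1/2}\le\begin{cases}C(\log n/n)^{1/3},& d=2,\\[2pt] n^{-1/3}\exp\big(C(\log n)^{1-1/d^2}\big),& d\ge3.\end{cases}$$

Moreover, for $\mu$-almost all $u$, $r_n(u)=O(n^{-1/3+\varepsilon})$ for every $\varepsilon>0$.

The supremum over $m$ stands inside the integral. For $d\ge3$ the theorem comes from the following deterministic fact.

**Theorem 3**

There is a constant $C_d$ with the following property. Let $M$ be a real $N\times K$ matrix, $N\ge2$, with at most $d$ non-zero entries in each row, and let

$$\Lambda=\Lambda(N)=\exp\big(C_d(\log N)^{1-1/d^2}\big).$$

If $N\ge\Lambda K$, then some row is a linear combination of the other rows with coefficients $w$ satisfying

$$\|w\|_1\le\Lambda,\qquad \|w\|^2\le\Lambda K/N.$$

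Nothing is assumed about the size of the entries or the conditioning of $M$. For the oriented incidence matrix of a graph, an $\ell_1$ bound of this kind follows from the existence of a short cycle, the fact behind graph spanners (Althöfer *et al.* 1993). For general matrices the corresponding bounds are of order $\sqrt K$; see Woodruff and Yasuda (2022).

Our last result shows that the additional factors in Theorem 2 cannot be dropped.

**Theorem 4**

Let $\eta_n$ be Gaussian with $\sigma_\eta>0$.

(a) For every sufficiently large $n$ there is an input density such that, at every point $u$ of its support,

$$r_n^*(u)\ge\begin{cases}c(\log n/n)^{1/3},& d=2,\\[2pt] n^{-1/3}\exp\big(c\sqrt{\log n}\big),& d\ge3.\end{cases}$$

(b) There is a distribution $\mu$, not depending on $n$, such that $\limsup_n n^{1/3}r_n^*(u)=\infty$ for $\mu$-almost all $u$.

The proofs occupy the next three sections.

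## 5. Proofs of Theorems 1 and 2

For $d=2$ we use the localization of electrical flows. Schild *et al.* (2018) proved it with a squared logarithm. The sharp form below is due to Gurel-Gurevich *et al.* (2026), and we include the short argument only for completeness.

**Lemma 2**

Let $\nabla$ be the oriented edge–vertex incidence matrix of a multigraph with $N$ edges, no loops and at most $K$ vertices. The orthogonal projection $W$ onto its column space satisfies $\sum_{e,e'}|W(e,e')|\le2N\log K$.

*Proof.* We may assume that the graph is connected. Let $D=\operatorname{diag}(D_x)$ contain the degrees, and let $p_t^x=\exp(-tD^{-1}\nabla^T\nabla)D^{-1}1_x$. For $t>0$ this function is positive and satisfies $\sum_yD_yp_t^x(y)=1$. It tends to $1/(2N)$ as $t\to\infty$. The singular value decomposition of $\nabla D^{-1/2}$ gives

$$W=2\sum_xD_x\int_0^\infty(\nabla p_t^x)(\nabla p_t^x)^T\,dt .$$

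Since $(a-b)^2\le\frac12(a+b)(a-b)\log(a/b)$, the Cauchy–Schwarz inequality yields, for $p=p_t^x$,

$$\|\nabla p\|_1^2\le\tfrac12\langle\nabla p,\nabla\log p\rangle=-\tfrac12\frac{d}{dt}\sum_yD_yp(y)\log p(y).$$

Thus $\sum|W(e,e')|\le\sum_xD_x\log(2N/D_x)\le2N\log K$. □

*Proof of Theorem 1.* It suffices to consider almost all points of $A=\{f\ge\delta\}$ for a fixed $\delta>0$. Let $x[j,y]$ be the point $x$ with its $j$th coordinate replaced by $y^{(j)}$. Every additive function satisfies

$$m(y)=\sum_{j=1}^dm(x[j,y])-(d-1)m(x). \tag{7}$$

Call $(x,y)$ admissible if the $d+1$ points on the right belong to $A$. Let $p(y)$ be the Lebesgue measure of the set of $x$ for which $(x,y)$ is admissible.

We claim that $p>0$ almost everywhere on $A$. Otherwise $A_0=\{y\in A:p(y)=0\}$ fills more than a fraction $1-1/(d+2)$ of some cube. If $x,y$ are independent and uniform on that cube, each of the $d+2$ points in (7) is uniform on it. All of them then lie in $A_0$ with positive probability. This gives $\int_{A_0}p>0$, a contradiction.

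Let $u\in(0,1)^d$ be a Lebesgue point of $p$ with $p(u)>0$, let $n$ be large, and put $h=n^{-1/3}$. Draw $(x,y)$ uniformly from the admissible pairs with $y$ in the cube of side $h$ centred at $u$. These pairs have measure at least $p(u)h^d/2$. Consequently each point on the right of (7) has a density with respect to $\mu$ bounded by $2/(\delta p(u)h)$.

If $m\in\mathcal A$ and $m(u)\ge dh$, then $m(y)\ge m(u)/2$, so $|m|\ge m(u)/(4d)$ at one of those points. Therefore

$$\mu\{|m|\ge m(u)/(4d)\}\ge2\beta h,\qquad \beta=\frac{\delta p(u)}{4(d+1)}. \tag{8}$$

The class $\mathcal A$ contains an $h$-net in the uniform norm with at most $e^{C/h}$ elements. Consider the event that, for every element $m$ of the net with $m(u)\ge dh$, the set in (8) contains at least $\beta Nh$ of the points $U_1,\dots,U_N$. By Chernoff's inequality it fails with probability at most $\exp(C/h-\beta Nh/4)$. This is $O(1/n)$, because $Nh$ is of order $n^{5/12}$.

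On this event, every $m\in\mathcal A$ with $m(u)\ge16dh$ satisfies $|m|\ge m(u)/(8d)$ at $\beta Nh$ or more sample points. By (5),

$$\Gamma_J\le\max\big\{16dh,\ 8d(\beta JNh)^{-1/2}\big\}=O(n^{-1/3}).$$

Outside the event $\Gamma_J\le d$, and Lemma 1 completes the proof. □

*Proof of Theorem 2.* Divide each axis into $K$ equal cells. For $i$ given points, form the $i\times dK$ matrix which records the cells containing their coordinates. We need numbers $L_1,L_2>1$ such that, whenever $L_2K\le i\le N+1$, some row is a combination of the others with

$$\|w\|_1\le L_1,\qquad\|w\|^2\le L_2K/i. \tag{9}$$

By Theorem 3 we may take $L_1=\Lambda(N+1)$ and $L_2=dL_1$.

For $d=2$ we may instead take $L_1=8\log(N+1)$ and $L_2=16$. Indeed, after a change of sign of $K$ columns, the matrix is the oriented incidence matrix of a bipartite multigraph. By Lemma 2 and $\operatorname{tr}W\le2K$, some edge $e$ has

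$$\sum_{e'}|W(e,e')|\le4\log 2K,\qquad \sum_{e'}W^2(e,e')=W(e,e)\le4K/i.$$

The weights $W(e,e')/(1-W(e,e))$, $e'\ne e$, then satisfy (9).

Weights as in (9) reproduce every additive function whose components are constant on the cells. Each $m\in\mathcal A$ is within $d/K$ of such a function. Hence the value of $\Gamma_J$ at the selected point, computed from the other $i-1$ points, is at most

$$2dL_1/K+\big(L_2K/(Ji)\big)^{1/2}.$$

Let $K$ be the integer part of $\min\{(L_1^2Ji/L_2)^{1/3},\,i/L_2\}$, and put $L=L_1L_2$. We obtain

$$\Gamma_J\le C\big((L/(Ji))^{1/3}+L/i\big). \tag{10}$$

If this integer part is zero, (10) holds at any of the points, since $\Gamma_J\le d$.

Start from $U_0,\dots,U_N$, remove a point satisfying (10), and repeat with $i=N,\dots,1$. Restoring the removed points does not increase $\Gamma_J$. By exchangeability,

$$\int v_J\,d\mu\le\frac C{N+1}\sum_{i=1}^{N+1}\Big(\Big(\frac L{Ji}\Big)^{2/3}+\frac{L^2}{i^2}\Big)\le C\Big(\frac L{JN}\Big)^{2/3}+\frac{CL^2}N .$$

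Here $JN$ is of order $n$, $N$ is of order $n^{3/4}$, and $L=n^{o(1)}$. The right-hand side is thus at most $C(L/n)^{2/3}$, and Lemma 1 gives the first assertion.

It also follows that $\sum_k2^{(8/3-\varepsilon)k}v_{2^k}(u)$ is $\mu$-integrable, and hence finite almost everywhere, for every rational $\varepsilon>0$. Since $v_J(u)$ is non-increasing in $J$, the second assertion follows from Lemma 1. □

## 6. Proof of Theorem 3

We shall enlarge the column space and reweight the rows so that the orthogonal projection onto the resulting space has small absolute row sums. Four lemmas are needed. Lemma 3 is an entropy regularization in the spirit of Tao (2006). Lemma 4 uses the familiar link between expansion of small sets and hypercontractivity (Barak *et al.* 2012). Lemma 5 is related to the reweightings of Lewis (1978) and Cohen *et al.* (2015). Lemma 6 analyses a form of backfitting (Buja *et al.* 1989).

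In this section constants depend only on $d$. We may assume that $N$ is large, since otherwise the hypothesis is void for large $C_d$. Put

$$\varepsilon=(\log N)^{-1/d^2},\quad\kappa=\frac12\Big(\frac{\varepsilon}{2d}\Big)^{d-1},\quad k=\Big\lceil\frac2\kappa\log\log N\Big\rceil,\quad\lambda=2^{d+1}\log(N+1). \tag{11}$$

Let $\Omega$ be the set of rows. Write $M=M_1+\dots+M_d$, where row $u$ of $M_j$ has an entry $\beta_j(u)$, possibly zero, in one designated column and zeros elsewhere. The designated columns define a partition $\mathcal F_j^0$ of $\Omega$ into at most $K$ blocks.

Given refinements $\mathcal F_j$ of $\mathcal F_j^0$ and a non-empty $S\subset\{1,\dots,d\}$, let $\mathcal F_S$ be the finest common coarsening of the $\mathcal F_j$, $j\in S$. Its block containing $u$ is $B_S(u)$, and $P_S$ is the matrix of averaging over its blocks.

A *word* is a product $\pi=P_{S_1}\cdots P_{S_r}$, $r\ge0$, and its *type* is $S_1\cup\dots\cup S_r$. Words are doubly stochastic. A word whose type is contained in $S$ is block diagonal with respect to $\mathcal F_S$ and satisfies $P_S\pi=P_S$. We use $1_A$ both for an indicator and for the corresponding diagonal matrix.

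**Lemma 3**

The refinements can be chosen so that the following hold.

(a) More than half of the rows $u$ satisfy $\max_j|B_{\{j\}}(u)|^{-1}\le5dN^{5\cdot2^d\varepsilon}K/N$.

(b) Let $S=S'\cup S''$ with $S',S''$ non-empty, and let $0<\tau<1$. Every set $F$ with $P_S1_F\le(\tau/e)^{d/\varepsilon}$ is a disjoint union $F'\cup F''$ with $P_{S'}1_{F'}\le\tau$ and $P_{S''}1_{F''}\le\tau$.

*Proof.* Let $H$ be entropy under the uniform distribution on $\Omega$. Choose the refinements to minimize

$$\sum_jH(\mathcal F_j)-\varepsilon\sum_{S\ne\emptyset}H(\mathcal F_S).$$

Let $B_j^0(u)$ be the block of $\mathcal F_j^0$ containing $u$. Comparison with the original partitions shows that the mean over $u$ of $\sum_j\log(|B^0_j(u)|/|B_{\{j\}}(u)|)$ is at most $2^d\varepsilon\log N$. The mean of $\sum_j|B_j^0(u)|^{-1}$ is at most $dK/N$. Markov's inequality, applied to both, gives (a).

For $A\subset\Omega$, cut every block of every $\mathcal F_j$, $j\in S$, by $A$. No partition becomes coarser, and the blocks of $\mathcal F_S$ are cut by $A$ as well. Minimality gives

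$$\varepsilon H(1_A|\mathcal F_S)\le\sum_{j\in S}H(1_A|\mathcal F_j)\le d\max\{H(1_A|\mathcal F_{S'}),H(1_A|\mathcal F_{S''})\}. \tag{12}$$

Since $0\le-(1-p)\log(1-p)\le p$, for every non-empty $S_0$ we have

$$\sum_{u\in A}\log\frac1{P_{S_0}1_A(u)}\le NH(1_A|\mathcal F_{S_0})\le\sum_{u\in A}\log\frac e{P_{S_0}1_A(u)}. \tag{13}$$

Start with $A=F$. Whenever $A$ occupies a fraction in $(0,\tau]$ of a block of $\mathcal F_{S'}$, move that intersection from $A$ to $F'$. Do likewise with $\mathcal F_{S''}$ and $F''$. No block is used twice, so $F'$ and $F''$ satisfy the required bounds.

Suppose that the process stops with $A\ne\emptyset$. Then $P_{S'}1_A$ and $P_{S''}1_A$ exceed $\tau$ on $A$. By (13), the right-hand side of (12) is less than $d|A|N^{-1}\log(e/\tau)$, while the left-hand side is at least this number. The contradiction proves (b). □

We fix these refinements.

**Lemma 4**

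On each block $B$ of $\mathcal F_S$, a product of $k$ words of type $S$ has Hilbert–Schmidt norm at most $(C/\kappa)^k$.

*Proof.* Let $\kappa_s=\frac12(\varepsilon/(2d))^{s-1}$. We first show, by induction on $s=|S|$, that for a word $\pi$ of type $S$ and $0<\alpha\le1$,

$$P_S1_A\le\alpha\quad\text{implies}\quad\|1_A\pi\|\le5^{s-1}\alpha^{\kappa_s}. \tag{14}$$

If $\pi$ begins with $P_S$, then $\|1_A\pi\|\le\|1_AP_S\|\le\sqrt\alpha$. This covers $s=1$.

Otherwise $\pi=\pi_1P_{S''}\pi_2$, where $\pi_1$ has a non-empty type $S'\ne S$ and $S'\cup S''=S$. Put $\tau=e\alpha^{\varepsilon/(2d)}$. If $\tau\ge1$, the bound in (14) exceeds one. If $\tau<1$, let $F=\{\pi_1^T1_A>\tau\}$. Then

$$P_S1_F\le\alpha/\tau\le\sqrt\alpha=(\tau/e)^{d/\varepsilon},$$

and Lemma 3(b) splits $F$ into $F'$ and $F''$. Thus

$$\|1_A\pi\|\le\|1_A\pi_11_{\Omega\setminus F}\|+\|1_{F'}\pi_1^T\|+\|1_{F''}P_{S''}\|.$$

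The first matrix on the right has row sums at most 1 and column sums at most $\tau$, so its norm is at most $\sqrt\tau$. The third norm is also at most $\sqrt\tau$. By induction the second is at most $5^{s-2}\tau^{\kappa_{s-1}}$. As $\tau^{\kappa_{s-1}}\le\sqrt e\,\alpha^{\kappa_s}$ and $3\sqrt e<5$, we obtain (14).

Now use $L_p$ norms for the uniform probability on $B$. Let $\|\phi\|_{L_2}\le1$, and let $\alpha$ be the fraction of $B$ on which $|\pi\phi|>t$. By (14), $t\sqrt\alpha\le C\alpha^\kappa$, so $\alpha\le(C/t)^{2+4\kappa}$ for $t\ge C$. Integration gives $\|\pi\phi\|_{L_{2+2\kappa}}\le C/\kappa$. Since $|\pi\phi|^{p/2}\le\pi|\phi|^{p/2}$, it follows that, for all $\phi$,

$$\|\pi\phi\|_{L_{(1+\kappa)p}}\le(C/\kappa)\|\phi\|_{L_p},\qquad p\ge2.$$

We have $(1+\kappa)^k\ge\log N$, and $\|\cdot\|_{L_\infty}\le e\|\cdot\|_{L_p}$ for $p\ge\log N$. A product of $k$ words of type $S$ therefore maps $L_2$ to $L_\infty$ with norm at most $e(C/\kappa)^k$. This norm bounds the Hilbert–Schmidt norm. □

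Let $V_j$ consist of the vectors $\beta_j\phi$ with $\phi$ constant on the blocks of $\mathcal F_j$, products being taken coordinatewise. Put $V_S=\sum_{j\in S}V_j$ and $V_\emptyset=\{0\}$. The columns of $M$ lie in $V_{\{1,\dots,d\}}$.

For weights $a\in[0,1]^\Omega$, let $W_S$ be the orthogonal projection onto $aV_S$, and let $R_S=I-W_S$. We abbreviate $S\setminus\{j\}$ to $S-j$. For $S=\{j_1<\dots<j_s\}$ define

$$\Pi_S=R_{S-j_s}\cdots R_{S-j_1}R_{S-j_1}\cdots R_{S-j_s},\qquad Z_S=\Pi_S^kW_S,\qquad\ell_S(u)=(Z_S^2)(u,u).$$

These matrices are block diagonal with respect to $\mathcal F_S$. Since $\Pi_SR_S=R_S\Pi_S=R_S$, the matrix $Z_S$ is a symmetric contraction and

$$R_S=\Pi_S^{2k}-Z_S^2. \tag{15}$$

Thus $0\le\ell_S\le1$. Also $\ell_S(u)=0$ if $a(u)=0$.

**Lemma 5**

There are weights $a$, equal to 1 on at least half of $\Omega$, such that

$$|B|\,\ell_S(u)\le\lambda\Big(2+\sum_{v\in B}\ell_S(v)\Big) \tag{16}$$

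for all non-empty $S$, all blocks $B$ of $\mathcal F_S$ and all $u\in B$.

*Proof.* Fix $t>0$. For $x\in[0,N+1]^\Omega$ take $a(u)=e^{-tx_u}$. Let $\chi(y)=\min\{1,\max\{0,1-y\}\}$ and

$$\varphi_u(x)=\max_S\Big[|B_S(u)|\ell_S(u)-\lambda\Big(1+\sum_{v\in B_S(u)}\chi(x_v-x_u)\ell_S(v)\Big)\Big].$$

The weights are positive, so $\varphi$ is continuous. Brouwer's theorem, applied to the projection of $x+\varphi(x)$ onto the box, gives an $x$ such that

$$x_u>0\ \Rightarrow\ \varphi_u(x)\ge0,\qquad x_u<N+1\ \Rightarrow\ \varphi_u(x)\le0.$$

Fix $S$ and $B$. List the points $u_1,\dots,u_r$ of $B$ at which the square bracket is non-negative, in non-decreasing order of $x$. The sums $\sigma_i=1+\ell_S(u_1)+\dots+\ell_S(u_i)$ satisfy

$$\log(\sigma_i/\sigma_{i-1})\ge(\sigma_i-\sigma_{i-1})/\sigma_i\ge\lambda/|B|.$$

Since $\sigma_r\le N+1$, we get $r\le2^{-d-1}|B|$. Summing over $B$ and $S$ shows that $x_u=0$ for at least half of the rows.

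One of the $N+1$ intervals $(y,y+1)$, $y=0,\dots,N$, contains no coordinate of $x$. Let $\Omega'=\{u:x_u\le y\}$ and $a'=a1_{\Omega'}$. For $u\in B\cap\Omega'$, the inequality $\varphi_u(x)\le0$ gives

$$|B|\,\ell_S(u)\le\lambda\Big(1+\sum_{v\in B\cap\Omega'}\ell_S(v)\Big). \tag{17}$$

It remains to compare $a$ with $a'$. Write $V_S=V^0\oplus V^1$, where $V^0$ consists of the vectors of $V_S$ vanishing on $\Omega'$. On $V^1$ we have $\|\phi\|\le c_*\|1_{\Omega'}\phi\|$. There are only finitely many pairs $(S,\Omega')$, so $c_*$ can be chosen independently of $t$. For $\phi\in V^1$,

$$\|a\phi-a'\phi\|\le e^{-t(y+1)}\|\phi\|\le c_*e^{-t}\|a'\phi\|.$$

Hence the projection onto $aV_S$ differs by $O(e^{-t})$ from the projection onto the orthogonal sum $a'V_S\oplus aV^0$. The two summands are supported on $\Omega'$ and on its complement, respectively.

Each $Z_S^2$ is a fixed polynomial in the projections. Replacing $a$ by $a'$ therefore changes $\ell_S$ on $\Omega'$ by $O(e^{-t})$, and makes it zero elsewhere. For sufficiently large $t$, (17) implies (16) for the weights $a'$. □

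We fix these weights. A matrix is *$L$-dominated* by a family of words if the absolute values of its entries are bounded by the entries of $L$ times a convex combination of those words. Domination constants add under sums and multiply under products, the words being concatenated in the latter case.

**Lemma 6**

There are numbers $1\le\Lambda_1\le\dots\le\Lambda_d$, with $\log\Lambda_s\le Ck^{s-1}\log(\lambda/\kappa)$, such that for $i\in S$ the matrix

$$\Delta_{S,i}=W_S-W_{S-i}$$

is $\Lambda_{|S|}$-dominated by words whose type contains $i$ and is contained in $S$.

*Proof.* Let $h_S$ be the largest value of $\sum_{v\in B}\ell_S(v)$ over the blocks $B$ of $\mathcal F_S$. This sum is the squared Hilbert–Schmidt norm of $Z_S$ on $B$. Since $|(Z_S^2)(u,v)|\le(\ell_S(u)\ell_S(v))^{1/2}$, Lemma 5 gives

$$|(Z_S^2)(u,v)|\le\lambda(2+h_S)P_S(u,v). \tag{18}$$

If $S=\{i\}$, then $\Delta_{S,i}=W_S=Z_S^2$ has rank at most one on each block. So $h_S\le1$, and we may take $\Lambda_1=3\lambda$.

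Let $s=|S|\ge2$, and assume the lemma for smaller sets. For distinct $i,j\in S$, the inclusions between the spaces give

$$R_{S-i}W_{S-j}=R_{S-i}\Delta_{S-j,i}=(W_{S-j}-W_{S-i})\Delta_{S-j,i}, \tag{19}$$

while $R_{S-i}W_{S-i}=0$.

We first bound $h_S$. Restrict all vectors and matrices to one block $B$ of $\mathcal F_S$. The map $Q\phi=\sum_{j\in S}W_{S-j}\phi_j$ sends $(\mathbb R^B)^S$ onto $aV_S$. Define $T_i$ on $(\mathbb R^B)^S$ by

$$(T_i\phi)_j=\Delta_{S-j,i}\phi_j\quad(j\ne i),\qquad(T_i\phi)_i=-\sum_{j\ne i}\Delta_{S-j,i}\phi_j .$$

By (19), $R_{S-i}Q=QT_i$. Hence

$$\Pi_S^kQ=QT,\qquad T=(T_{j_s}\cdots T_{j_1}T_{j_1}\cdots T_{j_s})^k. \tag{20}$$

Regard these operators as $s\times s$ arrays of matrices. Each column of $T_i$ has at most two non-zero entries, and they are $\Lambda_{s-1}$-dominated by words whose type contains $i$ and is contained in $S$. Every entry of $T$ is consequently $(2\Lambda_{s-1})^{2sk}$-dominated by products of $k$ words of type $S$. By Lemma 4,

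$$\|T\|_{HS}\le s(2\Lambda_{s-1})^{2sk}(C/\kappa)^k.$$

By (20), the restriction of $\Pi_S^k$ to $aV_S$ is similar to the operator induced by $T$ on the quotient by $\ker Q$. The non-zero eigenvalues of $Z_S$ are thus among those of $T$, with multiplicities. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of $T$ by $\|T\|_{HS}^2$. As $Z_S$ is symmetric,

$$h_S\le(C\Lambda_{s-1}/\kappa)^{Ck}. \tag{21}$$

Next, by (15),

$$\Delta_{S,i}=R_{S-i}(I-R_S)=R_{S-i}(I-\Pi_S^{2k})+R_{S-i}Z_S^2. \tag{22}$$

Each $W_{S-j}$ is a telescoping sum of $s-1$ matrices $\Delta$ of lower order. Thus each $R_{S-j}$ is $s\Lambda_{s-1}$-dominated by words whose type is contained in $S$. By (18) and (21), the last term of (22) is dominated by words of type $S$.

For the other term we use the identity

$$I-X_1\cdots X_r=\sum_{l=1}^r(I-X_l)X_{l+1}\cdots X_r.$$

It writes $I-\Pi_S^{2k}$ as a sum of $4sk$ terms, each consisting of some $W_{S-j}$ followed by fewer than $4sk$ factors $R_{S-j'}$. After multiplication on the left by $R_{S-i}$, each term either vanishes or, by (19), begins with $R_{S-i}\Delta_{S-j,i}$. The types of all the resulting words therefore contain $i$.

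Collecting the constants, we may take $\Lambda_s=\lambda(C\Lambda_{s-1}/\kappa)^{Ck}$, which gives the stated bound. □

*Proof of Theorem 3.* By (11) and Lemma 6,

$$\log\Lambda_d\le C(\log N)^{(d-1)^2/d^2}(\log\log N)^d\le C(\log N)^{1-1/d^2}.$$

Also $\varepsilon\log N=(\log N)^{1-1/d^2}$. We can thus choose $C_d$ so that $\Lambda\ge20d^2\Lambda_dN^{5\cdot2^d\varepsilon}$.

By telescoping, $W=W_{\{1,\dots,d\}}$ is $d\Lambda_d$-dominated by non-empty words. Take a row $u$ which has $a(u)=1$ and satisfies Lemma 3(a). In a word beginning with $P_S$, every entry of row $u$ is at most $|B_S(u)|^{-1}$. Hence

$$\sum_v|W(u,v)|\le d\Lambda_d,\qquad\sum_vW(u,v)^2=W(u,u)\le\frac{\Lambda K}{4N}\le\frac14.$$

For every column $\phi$ of $M$ we have $W(a\phi)=a\phi$, and so $\phi(u)=\sum_vW(u,v)a(v)\phi(v)$. The coefficients

$$w_v=\frac{W(u,v)a(v)}{1-W(u,u)},\qquad v\ne u,$$

have the required properties. □

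## 7. Proof of Theorem 4

**Lemma 7**

Let $\eta_n$ be Gaussian with $\sigma_\eta>0$. If $m\in\mathcal A$ and $\int m^2d\mu\le1/n$, then $r_n^*(u)\ge c|m(u)|-Cn^{-1/2}$.

*Proof.* Compare the characteristics $m$ and $0$, and put $g=\sum|g_l|$. Conditioning on $\{U_i\}$ and $\{\xi_i\}$ bounds the Kullback–Leibler divergence between the two laws of the sample by

$$\frac n{2\sigma_\eta^2}E\Big(\sum_lg_lm(U_{-l})\Big)^2\le\frac{g^2}{2\sigma_\eta^2}.$$

The two values of $\psi(u)$ differ by at least $|m(u)|-gn^{-1/2}$. When the divergence is at most $D$, every test has an error probability of at least $e^{-D}/4$ under one of the hypotheses (Tsybakov 2009, Theorem 2.2). The lemma follows. □

Call a finite set $X\subset[0,1]^d$ an *$\omega$-configuration* if its points differ pairwise in every coordinate and, for each $x\in X$, some $m_x\in\mathcal A$ equals $\omega$ at $x$ and vanishes on the rest of $X$.

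**Lemma 8**

For all sufficiently small $\omega>0$ there is an $\omega$-configuration with $\omega|X|\ge G(1/\omega)$. Here $G(t)=c\log t$ for $d=2$, and $G(t)=\exp(c\sqrt{\log t})$ for $d\ge3$.

*Proof.* Both cases use a greedy construction without short cycles, in the manner of Erdős and Sachs (1963).

Let $d=2$, $r=\lfloor\log_4(1/\omega)\rfloor$ and $K=\lfloor r/(3\omega)\rfloor$. Take two disjoint paths, each with vertices $1/K,2/K,\dots,1$. Add a matching between them one edge at a time, always joining unmatched vertices at graph distance greater than $r$. A ball of radius $r$ has at most $4^r\le K/2$ vertices, so at least $K/2$ edges can be added. The resulting graph has no cycle of length at most $r+1$. Let $X$ consist of the matching edges, regarded as points of the square.

Fix $e=(z,z')\in X$, and let $t(y)$ be the distance from $z$ after deleting $e$. The function $\phi(y)=\omega\max\{0,1-t(y)/r\}$ equals $\omega$ at $z$ and $0$ at $z'$. It changes by at most $\omega/r$ along every other edge.

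Put $m_2=-\phi$ on the second path. Put $m_1=\phi$ on the first path, except that a matched vertex other than $z$ receives the value of $\phi$ at its partner. The increments are at most $3\omega/r\le1/K$, so linear interpolation, with constant extension to the ends of $[0,1]$, gives the required $m_e$. Finally, $\omega|X|\ge r/12$.

Now let $d\ge3$ and $K=\lfloor1/(6\omega)\rfloor$. Let $r$ be the largest integer such that $D=2^r$ satisfies $(2D+1)^{2r+2}\le K/4$. Then $r\ge c\sqrt{\log K}$.

Take three classes of $K$ vertices. Repeatedly add a triple, with one vertex in each class, whose vertices have degree less than $D$ and pairwise distances greater than $2r+2$. Here distance is the least number of triples in a connecting chain. While there are fewer than $KD/2$ triples, more than half of each class has degree less than $D$, and each ball of radius $2r+2$ has at most $K/4$ vertices. We therefore obtain at least $KD/2$ triples, with no cycle of length at most $2r+3$.

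Fix a triple $e$ and a vertex $z\in e$, and let $t(y)$ be the distance from $z$ after deleting $e$. Put $\phi(y)=(-2)^{-t(y)}$ if $t(y)\le r$, and $\phi(y)=0$ otherwise. The sum of $\phi$ over $e$ is 1. Any other triple meeting $\{t\le r\}$ has one vertex at some distance $t$ and two at distance $t+1$, since otherwise there would be a short cycle. Hence, for every $e'\ne e$, the sum $s_{e'}$ of $\phi$ over $e'$ is $0$ or $\pm1/D$.

Number each class $0,\dots,K-1$. Give the triples containing vertex $i$ of class $j$ distinct $j$th coordinates of the form $(i+l/(2D))/K$, with integers $0\le l<D$. Coordinates beyond the third copy the first. This defines $X$.

For $j\le3$, at the $j$th coordinate of $e'=(y_1,y_2,y_3)$ let $m_j$ equal $\omega\phi(y_j)$, and subtract $\omega s_{e'}$ if $j=1$ and $e'\ne e$. Let $m_j=0$ for $j>3$. The sum of the components is $\omega$ at $e$ and zero elsewhere on $X$. The slopes are at most $4\omega K$ between coordinates belonging to one vertex, and at most $6\omega K\le1$ otherwise. Interpolating as before gives $m_e\in\mathcal A$, and $\omega|X|\ge D/24$. □

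*Proof of Theorem 4.* (a) Take $\omega=(G(n^{1/4})/(4n))^{1/3}$. For large $n$ we have $1/\omega\ge n^{1/4}$, so Lemma 8 gives a configuration with $\omega^2/|X|\le1/(4n)$.

For each $x\in X$ choose a cube in $[0,1]^d$ of side $1/(2d\sqrt n)$ containing $x$. Let $\mu$ be the equal mixture of the uniform distributions on these cubes. Then $\int m_x^2\,d\mu\le1/n$, and $m_x\ge\omega-n^{-1/2}$ on the cube of $x$. Lemma 7 gives $r_n^*(u)\ge c\omega$ throughout the support.

(b) Let $\delta_1=1/2$. Given $\delta_k$, use Lemma 8 to choose an $\omega_k$-configuration $X_k$ with $\omega_k\le1$ and $\delta_k\omega_k|X_k|\ge k$. Put $n_k=\lfloor|X_k|/(2\delta_k\omega_k)^2\rfloor$, and let $\rho_k$ be the least difference between corresponding coordinates of distinct points of $X_k$. Set

$$\delta_{k+1}=\tfrac14\min\{\delta_k\rho_k,\ d^{-1}n_k^{-1/2}\}.$$

Let $\mu$ be the law of $\sum_k\delta_kx_k$, where the $x_k$ are independent and uniform on $X_k$.

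Fix $u=\sum_i\delta_ix_i$ and $k$. The possible partial sums $y=\sum_{i<k}\delta_ix_i'$, $x_i'\in X_i$, differ pairwise by at least $3\delta_k$ in every coordinate. By interpolation there is therefore an $m\in\mathcal A$ such that

$$m(y+\delta_kz)=\delta_km_{x_k}(z)$$

for all such $y$ and all $z\in[0,1]^d$. The terms of the series beyond the $k$th change $m$ by at most $2d\delta_{k+1}\le n_k^{-1/2}/2$. Thus $\int m^2d\mu\le1/n_k$ and $m(u)\ge\delta_k\omega_k-n_k^{-1/2}$. Since $n_k(\delta_k\omega_k)^3\ge k/8$, Lemma 7 gives $n_k^{1/3}r^*_{n_k}(u)\to\infty$. □

## 8. Concluding remarks

Under (1) and (2), additivity removes the dimension from the exponent of the pointwise rate, whatever the dependence between the inputs. The number of inputs still affects the lower-order factor. For $d=2$ and Gaussian output noise, Theorems 2 and 4 determine this factor up to a constant. For $d\ge3$ they do not match: its logarithm lies between $c(\log n)^{1/2}$ and $C(\log n)^{1-1/d^2}$, and we have not determined its order. Theorem 4 and the proof of Theorem 2 show, however, that for $d\ge3$ the factor $\Lambda$ in Theorem 3 cannot be replaced by any power of $\log N$.

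The constant $\gamma$ can be removed by subtraction if $m$ is known at one point at which the estimate converges. For an arbitrary input distribution the origin need not be such a point, which is why the results are stated for $\psi$.

## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J., 1993, *Discrete Comput. Geom.*, 9, 81.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y., 2012, *Proc. 44th ACM Symp. on Theory of Computing*, 307.

Buja, A., Hastie, T., and Tibshirani, R., 1989, *Ann. Statist.*, 17, 453.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A., 2015, *Proc. Innovations in Theoretical Computer Science*, 181.

Donoho, D. L., 1994, *Ann. Statist.*, 22, 238.

Erdős, P., and Sachs, H., 1963, *Wiss. Z. Univ. Halle, Math.-Nat.*, 12, 251.

Ferrere, B., Gamboa, F., and Loubes, J.-M., 2026, Minimax additive regression under unknown dependent designs, arXiv:2609.39212.

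Greblicki, W., and Pawlak, M., 1987, *Int. J. Control*, 45, 343; 2008, *Nonparametric System Identification* (Cambridge: Cambridge University Press).

Gurel-Gurevich, O., Nachmias, A., and Sachdeva, S., 2026, A tight bound on localization of electrical flows, preprint.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H., 2002, *A Distribution-Free Theory of Nonparametric Regression* (New York: Springer).

Horowitz, J. L., and Mammen, E., 2004, *Ann. Statist.*, 32, 2412.

Lewis, D. R., 1978, *Studia Math.*, 63, 207.

Linton, O., and Nielsen, J. P., 1995, *Biometrika*, 82, 93.

Mammen, E., Linton, O., and Nielsen, J. P., 1999, *Ann. Statist.*, 27, 1443.

Roll, J., Nazin, A., and Ljung, L., 2005, *Automatica*, 41, 475.

Schild, A., Rao, S., and Srivastava, N., 2018, *Proc. 29th ACM–SIAM Symp. on Discrete Algorithms*, 1577.

Stone, C. J., 1985, *Ann. Statist.*, 13, 689.

Tao, T., 2006, *Contrib. Discrete Math.*, 1, 8.

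Tsybakov, A. B., 2009, *Introduction to Nonparametric Estimation* (New York: Springer).

Woodruff, D. P., and Yasuda, T., 2022, High-dimensional geometric streaming in polynomial space, arXiv:2204.03790.
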